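# How normal can noise look?

Claude

*Autonomous unpublished manuscript*

## Sharp asymptotics for the most Gaussian projection of a sample

**Abstract.** Take $n$ independent standard Gaussian vectors in $\mathbb R^d$, with $d\log d\ll n\le \exp(d^{o(1)})$. We show that the least Kolmogorov distance from a one-dimensional projection of the sample to the standard normal law is asymptotic in probability to $\pi/\sqrt{8nd\log d}$. No i.i.d. sample with uniformly subexponential marginals does asymptotically better. For $n\gg d\log^2d$ the same holds in the Wasserstein and bounded-Lipschitz distances, with a constant involving the Airy function.

The existence half rests on a general theorem for projections of dimension $k=o(\log d/\log\log n)$. Consider a property of unlabelled configurations which keeps box counts and extreme points near their usual Gaussian range. If it has probability at least $d^{-(1-\epsilon)d}$ for a fixed projection of Gaussian noise, then with high probability some projection has it. Pearson's statistic shows that this exponent is sharp when $n\gg k^2d\log d$.

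## 1. Projections which look Gaussian

For $x_1,\dots,x_n,\theta\in\mathbb R^d$, write $\mu^\theta=\frac1n\sum_i\delta_{\langle\theta,x_i\rangle}$. Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$, and let $\gamma=\gamma_1$ have density $\varphi$ and distribution function $\Phi$.

**Theorem (Diaconis–Freedman [7]).** *Let $n,d\to\infty$. Suppose that $|x_i|^2=(1+o(1))d$ for all but $o(n)$ indices, and $\langle x_i,x_j\rangle=o(d)$ for all but $o(n^2)$ pairs. If $\theta$ is uniform on $\mathbb S^{d-1}$, then $\mu^\theta\to\gamma$ weakly in probability.*

A roughly normal histogram therefore says little about the data. Meckes [14, 15] raised two questions.

**Question 1.** Can a nearly Gaussian projection ever be recognized as meaningful?

**Question 2.** What happens for projections of dimension $k$, and how fast may $k$ grow?

For the first, she proposed calibrating against structureless data, and taking notice of a projection which is much more Gaussian than such data would produce. Fisher [8] reasoned similarly about Mendel's counts. Meckes bounded the distance to $\gamma$ for a *typical* direction. She later showed that the critical dimension for typical projections is $2\log d/\log\log d$ [16].

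In projection pursuit, however, the direction is the outcome of a search. The calibration must then use the *best* direction for structureless data. This paper determines that benchmark.

Earlier work on searched directions mostly concerns departures from normality. Sun [19] approximated significance levels for a smooth projection index, and Bartl and Mendelson [4] bounded the largest deviation over a set of directions. Bickel, Kur and Nadler [5], Montanari and Zhou [17], and Huang, Sellke and Sun [10] studied which weak limits occur, or can be found efficiently, among projections of Gaussian noise. Weak limits do not separate one nearly Gaussian projection from another.

The closest precedent is the second moment argument in [17]. For $n$ proportional to $d$, it matches suitable histograms with a fixed number of cells, with probability bounded away from zero. We need about $d\log d$ cells, and obtain this resolution by adapting a permanent bound of Han and Niles-Weed [9]. To my knowledge, even the order of magnitude in Theorem 1 was not known.

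**Conventions.** Throughout, $d\to\infty$, the numbers $n\ge d$ and $k\ge1$ depend on $d$, and
$$T=d\log d .$$
We abbreviate "with probability tending to one" to w.h.p. Constants $C$ may depend on anything held fixed as $d\to\infty$. Our growth condition is
$$k\log\log n=o(\log d).\tag{1}$$
For $k=1$ it says that $\log n=d^{o(1)}$. In general it gives $k\le\log n$ and $(C\log n)^{Ck}=d^{o(1)}$.

## 2. An answer to the first question

If $\mu$ has distribution function $F$, put
$$d_K(\mu,\gamma)=\|F-\Phi\|_\infty,\qquad d_W(\mu,\gamma)=\|F-\Phi\|_1 .$$
Let $d_{BL}(\mu,\gamma)$ be the supremum of $\int f\,d(\mu-\gamma)$ over $\|f\|_\infty+\operatorname{Lip}(f)\le1$, so that $d_{BL}\le d_W$. Let $-a=-1.0187\ldots$ be the largest zero of the derivative of the Airy function, and set
$$c_K=\frac{\pi}{\sqrt8}=1.110\ldots,\qquad c_W=c_{BL}=\Big(\frac{4\pi a^3}{3\sqrt3}\Big)^{1/2}=1.599\ldots$$

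**Theorem 1.** *Suppose that $\log n=d^{o(1)}$ and $n/(d\log d)\to\infty$. Let $*$ be $K$, $W$ or $BL$.*

*(a) Let the $x_i$ be i.i.d., with $\mathbb Ee^{|\langle\theta,x_1\rangle|/B}\le2$ for all unit vectors $\theta$, where $B=d^{o(1)}$. For each fixed $c<c_*$, w.h.p.*
$$d_*(\mu^\theta,\gamma)>\frac{c}{\sqrt{nd\log d}}\qquad\text{for all }|\theta|\le1 .$$

*(b) Let the $x_i$ be independent standard Gaussian vectors. If $*$ is $W$ or $BL$, assume also that $n/(d\log^2d)\to\infty$. Then*
$$\sqrt{nd\log d}\ \inf_{\theta\in\mathbb S^{d-1}}d_*(\mu^\theta,\gamma)\longrightarrow c_*\qquad\text{in probability.}$$

**Interpretation.** A typical projection of Gaussian noise lies at distance of order $n^{-1/2}$ from $\gamma$. Searching improves this by a factor of order $\sqrt{d\log d}$, so being far more normal than a typical projection proves nothing. A projection which beats the constant $c_*$, however, is evidence against independent sampling from *any* law covered by (a).

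Some lower bound on $n$ is needed, since $d_K(\mu^\theta,\gamma)\ge1/(2n)$ always. For smaller samples, noise can look perfectly stratified.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and let the $x_i$ be independent standard Gaussian vectors. Divide $\mathbb R$ into $n$ intervals of equal $\gamma$-measure. If $d\le n\le(1-\epsilon)d\log d$, then w.h.p. some projection has exactly one point in each interval. If $n\ge(1+\epsilon)d\log d$, then w.h.p. none does.*

## 3. Regular pictures and an abstract theorem

Let $X$ be the $n\times d$ matrix with rows $x_i$. Let $\mathfrak W_{d,k}$ be the Stiefel manifold of $d\times k$ matrices with orthonormal columns, with invariant probability measure $d\theta$. A projection $X\theta$ is a *picture*, that is, an element $y=(y_1,\dots,y_n)$ of $(\mathbb R^k)^n$. Write $N(E)=\#\{i:y_i\in E\}$. A *box* is a product of intervals in any orthonormal coordinates.

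**Definition.** For $K\ge1$, a picture is *$K$-regular* if $\max_i|y_i|^2\le2\log(Kn)$ and
$$|N(I)-n\gamma_k(I)|\le K\Big(1+\sqrt{n\gamma_k(I)}\Big)\qquad\text{for every box }I.$$

This is our meaning of "looks Gaussian". Under (1), a Gaussian sample is w.h.p. regular with $K=(\log n)^{k+4}=d^{o(1)}$, by Lemma 4. A set or function of pictures is *symmetric* if it is invariant under relabelling the points.

**Theorem 3.** *Assume (1), let $K=d^{o(1)}$, and fix $\epsilon\in(0,1)$. Let $f$ be a symmetric probability density with respect to $\gamma_k^{\otimes n}$. Suppose that $f$ vanishes off the $K$-regular pictures and that $f\le d^{(1-\epsilon)d}$. If $X$ has independent standard Gaussian entries, then*
$$L(X):=\int_{\mathfrak W_{d,k}}f(X\theta)\,d\theta\qquad\text{satisfies}\qquad\mathbb E(L-1)^2\le d^{-1/2+o(1)} .$$
*In particular, let $\mathcal A$ be a symmetric measurable set of $K$-regular pictures with $\gamma_k^{\otimes n}(\mathcal A)\ge d^{-(1-\epsilon)d}$. Then w.h.p. $X\theta\in\mathcal A$ for some $\theta$.*

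The last assertion follows by taking $f=\mathbf 1_{\mathcal A}/\gamma_k^{\otimes n}(\mathcal A)$.

Theorem 3 limits every possible answer to Question 1. Compare two experiments.

- *Real structure.* Choose $\theta$ uniformly, give $X\theta$ the density $f$, and put independent Gaussian noise in the orthogonal directions.
- *Searched noise.* Take $X$ to be pure noise, and then choose $\theta$ with density $f(X\theta)/L(X)$, or arbitrarily if $L(X)=0$.

The two laws of $(X,\theta)$ are at total variation distance $\frac12\mathbb E|L-1|\to0$. Under the hypotheses of Theorem 3, no test distinguishes them, even with all the data and the projection in hand.

The exponent $d\log d$ does not depend on $k$, although $\mathfrak W_{d,k}$ has dimension about $kd$. Section 8 shows that it cannot be increased, which gives the counterpart of Theorem 1(b) for Question 2.

## 4. Permanents and the second moment

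Han and Niles-Weed [9] compare permutation mixtures by bounding permanents of positive semidefinite doubly stochastic matrices. The following variant of their argument allows unequal row sums.

**Lemma 1.** *If $M$ is a positive semidefinite $n\times n$ matrix with nonnegative entries, then*
$$\frac{\operatorname{per}M}{n!}\le\exp\Big(1+\frac1n\sum_{i,j}M_{ij}-n+\frac{e\operatorname{tr}M}{n}\log(n+1)\Big).$$

*Proof.* Put $w_i=\frac1n\sum_jM_{ij}$ and $a_i=\max(w_i,1/e)$, so that $\log a_i\le w_i-1$. With $M'_{ij}=M_{ij}/\sqrt{a_ia_j}$,
$$\operatorname{per}M\le e^{\sum_i(w_i-1)}\operatorname{per}M' .$$
The positive semidefinite matrix $M'/n$ is similar to a nonnegative matrix with row sums at most one. Its eigenvalues $\lambda_j$ therefore lie in $[0,1]$, and their sum is at most $e\operatorname{tr}M/n$.

Let $\zeta$ be a circular complex Gaussian vector with covariance $M'$. Wick's formula and the arithmetic–geometric mean inequality give
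$$\operatorname{per}M'=\mathbb E\prod_i|\zeta_i|^2\le\mathbb E\Big(\sum_j\lambda_je_j\Big)^n,$$
where the $e_j$ are independent standard exponentials. For $0<z<1$ we have $x^n/n!\le z^{-n}e^{zx}$. Hence
$$\frac{\operatorname{per}M'}{n!}\le z^{-n}\prod_j(1-z\lambda_j)^{-1}\le z^{-n}(1-z)^{-\sum_j\lambda_j},$$
the last step by convexity of $\lambda\mapsto-\log(1-z\lambda)$. Take $z=n/(n+1)$. ∎

For $s\in[0,1)^k$, let $U_s$ be the Ornstein–Uhlenbeck operator which replaces each coordinate $y_{il}$ by $s_ly_{il}+\sqrt{1-s_l^2}\,Z_{il}$ and averages over independent standard normals $Z_{il}$. Put
$$\psi(s)=\sup_f\langle f,U_sf\rangle,\qquad v(s)=\prod_l(1-s_l^2)^{1/2},$$
where $f$ ranges over the densities allowed in Theorem 3. The Hermite expansion shows that $\psi$ is nondecreasing in each $s_l$.

**Lemma 2.** *There is $\Lambda=d^{o(1)}$ such that $\log\psi(s)\le\Lambda/v(s)$ for all $s$.*

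*Proof.* Replace each $s_l$ by $\max(s_l,1/2)$. After this change, $u=\prod_l(1-s_l)^{1/2}$ is at least $2^{-k/2}$ times the original $v(s)$. It therefore suffices to prove $\log\psi(s)\le d^{o(1)}/u$ when all $s_l\ge1/2$.

The Mehler kernel on $\mathbb R^k$ with parameters $\sqrt{s_l}$ is
$$g_z(x)=\frac1u\exp\Big(\frac{|z|^2}2-\sum_l\frac{(z_l-\sqrt{s_l}\,x_l)^2}{2(1-s_l)}\Big).$$
It has $\gamma_k$-integral one in each variable. The kernel with parameters $s_l$ is $M(x,x')=\int g_z(x)g_z(x')\,d\gamma_k(z)$. Gaussian integration gives
$$M(x,x)\le\frac{e^{|x|^2/2}}u,\qquad\int e^{|z|^2/2}g_z(x)\,d\gamma_k(z)\le2^{k/2}e^{|x|^2/2}.\tag{2}$$

Since $f$ is symmetric, $\langle f,U_sf\rangle$ is an average of $\operatorname{per}(M(y_i,y'_j))/n!$ over regular pictures $y,y'$. This kernel is the inner product of the symmetrizations of $\prod_ig_{z_i}(y_i)$ and $\prod_ig_{z_i}(y_i')$. By Cauchy–Schwarz we need only bound it for $y=y'$. Fix a regular $y$ and put $M_{ij}=M(y_i,y_j)$. We estimate the two quantities in Lemma 1.

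*The trace.* Let $R^2=2\log(Kn)$ and $H=\frac1n\sum_ie^{|y_i|^2/2}$. Cover the ball of radius $R$ by at most $(C\sqrt kR^2)^k$ cubes $I$ of diameter $1/R$, each meeting the ball. On such a cube, $e^{|x|^2/2}$ is at most $CKn$ and also at most $C/\gamma_k(I)$. Regularity gives $N(I)\le2K(1+n\gamma_k(I))$. Each cube thus contributes at most $CK^2$ to $H$, so $H\le d^{o(1)}$. By (2),
$$\operatorname{tr}M/n\le d^{o(1)}/u .$$

*The sum of the entries.* With $h(z)=\frac1n\sum_ig_z(y_i)$, we have
$$\frac1n\sum_{i,j}M_{ij}-n=n\int(h-1)^2\,d\gamma_k .$$
Every box satisfies
$$(N(I)-n\gamma_k(I))^2\le4K^2\big(N(I)+n\gamma_k(I)\big).$$
This follows from regularity unless $N(I)=0$ and $n\gamma_k(I)<1$, and in that case it is immediate.

The function $g_z$ is a product of unimodal functions of one variable. It is therefore a positive mixture of indicators of boxes, of total mass $e^{|z|^2/2}/u$. Applying Cauchy–Schwarz to this mixture gives
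$$n(h(z)-1)^2\le\frac{4K^2}u\,e^{|z|^2/2}\,(h(z)+1).$$
Now integrate $n(h-1)^2$ against $\gamma_k$. By (2), the set $\{h>1\}$ contributes at most $8K^22^{k/2}H/u$. The part of $\{h\le1\}$ in $[-R,R]^k$ contributes at most $8K^2(2R)^k/u$. On the rest, $(h-1)^2\le1$, so the contribution is at most $2kne^{-R^2/2}\le2k$. The total is at most $d^{o(1)}/u$, and Lemma 1 finishes the proof. ∎

We also use hypercontractivity. A scalar subscript means that all the $s_l$ are equal.

**Theorem (Nelson [18]).** *For $0\le\rho\le1$, $\|U_\rho g\|_2\le\|g\|_{1+\rho^2}$.*

*Proof of Theorem 3.* Clearly $\mathbb EL=1$. Let $\theta,\theta'$ be independent and uniform on $\mathfrak W_{d,k}$, and let $s$ list the singular values of $Q=\theta^{\mathsf T}\theta'$. The class of allowed densities is invariant under orthogonal transformations of $\mathbb R^k$. The singular value decomposition of $Q$, followed by Cauchy–Schwarz for the positive semidefinite operator $U_s$, therefore gives
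$$\mathbb EL^2\le\mathbb E\psi(s).$$

The variable $v(s)^2=\det(I-Q^{\mathsf T}Q)$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(\frac{d-k-j+1}2,\frac k2)$ variables, $1\le j\le k$ [3, §8.4]. The beta integral gives $\mathbb Ev^{-(d-2k)}\le(Cd^{k/2})^k=e^{o(d)}$, and so
$$\mathbb P(v\le t)\le e^{o(d)}t^{d-2k}.\tag{3}$$
Put $q=\max_ls_l$ and consider three regions.

If $v\le d^{-1+\epsilon/2}$, use $\psi\le d^{(1-\epsilon)d}$. By (3), this region contributes at most $e^{-d}$.

If $v>d^{-1+\epsilon/2}$ and $q>1/2$, then $\psi\le e^{o(d)}$ by Lemma 2, while $v\le\sqrt3/2$. By (3), the contribution is again exponentially small.

Finally, suppose that $q\le1/2$. For an allowed $f$, the density $g=U_{1/\sqrt2}f$ has $\|g\|_2^2\le e^{\Lambda_0}$, where $\Lambda_0=(4/3)^{k/2}\Lambda=d^{o(1)}$. Hölder's inequality gives $\int g^{1+2q}\le e^{2q\Lambda_0}$. By Nelson's theorem,
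$$\langle f,U_sf\rangle\le\|U_{\sqrt{2q}}\,g\|_2^2\le\|g\|_{1+2q}^2\le e^{4\Lambda_0q}.$$
Each entry of $Q$ is distributed as a coordinate of a random unit vector, so $\mathbb P(q>t)\le2k^2e^{-dt^2/(2k^2)}$. Therefore
$$\mathbb Ee^{4\Lambda_0q}\le1+8\Lambda_0k^2\int_0^\infty e^{4\Lambda_0t-dt^2/(2k^2)}\,dt\le1+d^{-1/2+o(1)} .\qquad∎$$

## 5. Building very normal pictures

By Theorem 3, the upper bound in Theorem 1(b) reduces to a probability estimate for a single sample on the line. We use the classical division into blocks from the theory of small deviations. Let $W$ be Brownian motion on $[0,1]$.

**Theorem (Chung [6], Kac [12]; see [13, §6]).** *For $p\in\{1,\infty\}$, as $r\to0$,*
$$-\log\mathbb P(\|W\|_p<r)\sim\frac{\kappa_p}{r^2},\qquad\text{where }\kappa_\infty=\frac{\pi^2}8,\quad\kappa_1=\frac{2a^3}{27}.$$

**Theorem (Anderson [2]).** *Translating a symmetric convex set cannot increase its measure under a centered Gaussian law.*

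The bridge $W^\circ$ is independent of $W(1)$, so Anderson's theorem gives $\mathbb P(\|W^\circ\|_p<r)\ge\mathbb P(\|W\|_p<r)$.

Let $J=\int\varphi^{1/3}$, so that $J^3=6\sqrt3\,\pi$. The following notation treats the distances together.

| distance | $p$ | $w(t)$ | $S$ |
|---|---|---|---|
| $d_K$ | $\infty$ | $1$ | $1$ |
| $d_W,\ d_{BL}$ | $1$ | $J\varphi(t)^{2/3}$ | $J^{3/2}$ |

In both cases $\varphi/w$ is a probability density and $c_*=S\sqrt{\kappa_p}$.

**Lemma 3.** *Let $(n_1,\dots,n_m)$ be multinomial with total $n$ and means $b_j\ge\eta^{-2}$, where $0<\eta\le1/2$. Suppose that $b_{j+1}\ge b_j/2$ with at most two exceptions. Put $\Delta_j=\sum_{i\le j}(n_i-b_i)$. For an absolute constant $C_1$, with probability at least $(\eta/C_1)^m/n$,*
$$\max(|\Delta_{j-1}|,|\Delta_j|)\le\eta\sqrt{b_j}\qquad\text{for all }j.\tag{4}$$

*Proof.* For $j<m$, the $j$th partial sum has at least $\eta\sqrt{\min(b_j,b_{j+1})}$ allowed integer values. Each choice of these sums gives $|n_j-b_j|\le\sqrt{b_j}$ for all $j$. View the multinomial as independent Poisson variables conditioned on their sum. By Stirling's formula, each choice has probability at least $\sqrt n\prod_j(C\sqrt{b_j})^{-1}$, with $C$ absolute. Multiply by the number of choices. Each exceptional $j$ costs a factor of at most $\sqrt n$. ∎

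**Lemma 4.** *Assume (1) and let $K=(\log n)^{k+4}$. Let $N$ count a random finite set of points in $\mathbb R^k$, and let $\nu\le n\gamma_k$ be a measure. Suppose that for a fixed $C_0$, all Borel sets $E$ and all $s\ge1$,*
$$\mathbb EN(E)\le2\nu(E),\qquad\mathbb P\Big(|N(E)-\nu(E)|>C_0s\big(1+\sqrt{\nu(E)}\big)\Big)\le4e^{-s}.$$
*Then w.h.p., uniformly over such processes, all the points have squared norm at most $2\log(Kn)$, and $|N(I)-\nu(I)|\le\frac K4(1+\sqrt{\nu(I)})$ for every box $I$.*

*Proof.* Let $R^2=2\log(Kn)$. The Chernoff bound $\gamma_k(|y|^2>2t)\le t^{k/2}e^{1-t}$, valid for $t\ge1$, shows that $n\gamma_k(|y|>R)\to0$. This proves the first assertion.

A box is an intersection of at most $2k$ half-spaces. Round their normals and offsets to precision $n^{-2}$, and shift the offsets by $\pm CRn^{-2}$. This brackets the part of the box in $\{|y|\le R\}$ between two sets whose difference has $\nu$-measure at most one. All these sets belong to one family of size $n^{Ck^2}$. Take a union bound with $s=C'k^2\log n$, and note that $s=o(K)$. ∎

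*Proof of the upper bound in Theorem 1(b).* It suffices to treat $d_K$ and $d_W$. Fix $c>c_*$ and a small $\beta>0$, and put
$$m=\lfloor\beta T\rfloor,\qquad\eta=\beta,\qquad r=c\sqrt\beta/S-2\beta .$$
We bound from below the probability that a sample of size $n$ from $\gamma$ is regular, with $K=(\log n)^5$, and lies within $c/\sqrt{nT}$ of $\gamma$.

*The blocks.* For $d_K$, divide $\mathbb R$ into $m$ intervals of equal $\gamma$-measure, and call them all inner blocks.

For $d_W$, put $q=(\log d)^2/n+d^{-2}$ and define $t_1$ by $1-\Phi(t_1)=q$. Then $t_1\asymp\sqrt{\log d}$. Choose $b_0\to\infty$ with $b_0\le\log d$ and $b_0\log d=o(n/T)$, and set
$$b(t)=b_0+nw(t)/m .$$
Since $\int_{-t_1}^{t_1}n\varphi/b=(1-o(1))m$, we can divide $[-t_1,t_1]$ into $m$ inner blocks, on each of which this integral is $1-o(1)$. The two tails are the outer blocks.

As $\varphi(t_1)\ge q$, an inner block has length at most
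$$\frac{b_0}{nq}+\frac{Jq^{-1/3}}m=o(1/t_1).$$
So $\varphi$ and $b$ are constant on it up to a factor $1+o(1)$, and its expected count is $(1+o(1))b(t)$.

In either case the expected counts $b_j$ satisfy the hypotheses of Lemma 3 for large $d$. Condition on counts $n_j$ satisfying (4). The blocks are then independent.

*The requirements.* Parametrize block $j$ by relative $\gamma$-measure $s\in[0,1]$. Let $N_j(s)$ count its points up to $s$, and put $\alpha_j(s)=(N_j(s)-sn_j)/\sqrt{b_j}$. On this block the empirical distribution function $F$ satisfies
$$n(F-\Phi)=\sqrt{b_j}\,\alpha_j(s)+(1-s)\Delta_{j-1}+s\Delta_j .\tag{5}$$
Impose three requirements.

1. In each block, the conclusion of Lemma 4 holds, with $\nu$ the restriction of $n\gamma$ to the block. Bernstein's inequality verifies the hypothesis, so each block fails with probability $o(1)$.

2. In each inner block, $\|\alpha_j\|_p<r$. By Donsker's theorem this has probability at least $\mathbb P(\|W\|_p<r)-o(1)$, uniformly in $j$ and the counts.

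3. In each outer block, $n\int|F-\Phi|\le12\sqrt{nq}/t_1$. On the right tail,
$$n\,\mathbb E|F(t)-\Phi(t)|\le3\sqrt{n(1-\Phi(t))}\le3\sqrt{nq}\,e^{-t_1(t-t_1)/2},$$
and the left tail is the same. By Markov's inequality each outer block succeeds with probability at least $1/2$.

The probability that (4) and all the requirements hold is therefore at least
$$\frac1{9n}\Big(\frac\beta{C_1}\Big)^{m+2}\Big(\tfrac12\mathbb P(\|W\|_p<r)\Big)^m .$$
As $\beta\to0$, we have $\beta\kappa_p/r^2\to c_*^2/c^2<1$ and $\beta\log\beta\to0$. For small fixed $\beta$, the probability thus exceeds $e^{-(1-\epsilon)T}$ for some $\epsilon>0$ and all large $d$.

*The resulting picture.* Any interval consists of a run of whole blocks and at most two parts of blocks. So (4) and the first requirement give regularity.

For $d_K$, equation (5) gives $d_K\le(r+\eta)/\sqrt{nm}$. For $d_W$, it gives
$$n\,d_W\le(1+o(1))(r+\eta)\int_{-t_1}^{t_1}\sqrt b+\frac{24\sqrt{nq}}{t_1}\le(r+\eta)S\sqrt{n/m}+o\big(\sqrt{n/T}\big).$$
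Here we used $\int\sqrt w=S$ and the fact that $t_1\sqrt{b_0}$ and $\sqrt{nq}/t_1$ are $o(\sqrt{n/T})$. In both cases the distance is at most $c/\sqrt{nT}$ for large $d$. Apply Theorem 3 to the set of all regular pictures within this distance. ∎

## 6. Ruling out anything more normal

We now prove Theorem 1(a), which also completes part (b). It suffices to treat $d_K$ and $d_{BL}$. Fix $0<c<c_*$ and choose a small $\delta>0$ with
$$(3-\delta)(1-\delta)>1+2c/c_* .\tag{6}$$

### Test functions

Let $\xi=\inf_{z\in\mathbb R}\|W-z\|_p$. We claim that $\mathbb P(\xi\le r)\le e^{-(\kappa_p-o(1))/r^2}$ as $r\to0$. The event $\|W\|_\infty>r^{-2}$ is negligible on this scale. Outside it, the minimizing $z$ can be rounded to one of $O(r^{-4})$ multiples of $r^2$. By Anderson's theorem each contributes at most $\mathbb P(\|W\|_p\le r+r^2)$, which proves the claim.

Integrating against $\lambda e^{-\lambda r}dr$ and minimizing $\lambda r+\kappa_p/r^2$, we get
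$$\mathbb Ee^{-\lambda\xi}\le\exp\big(-(3-o(1))(\kappa_p\lambda^2/4)^{1/3}\big)\qquad(\lambda\to\infty).$$

Call a nonzero $g\in C_c^\infty(0,1)$ a *bump* if $\|g^{(D)}\|_\infty\le C_g^{D+1}(D!)^2$ for all $D$. Nonzero products of bumps are bumps, and convolution with the standard mollifier produces these derivative bounds. Let $p'$ be the exponent conjugate to $p$. By duality and mollification, $\xi$ is the supremum of $|\int g\,dW|=|\int g'W|$ over a countable family of bumps with $\|g'\|_{p'}\le1$.

We may therefore fix a small $\beta>0$, the number $\lambda=2\kappa_p^{-1/2}\beta^{-3/2}$, and a finite family $G$ of such bumps, so that
$$\mathbb E\exp\Big(-\lambda\max_{g\in G}\Big|\int g\,dW\Big|\Big)<e^{-(3-\delta)/\beta}.\tag{7}$$
Let $G^+$ consist of $G$ and the nonzero products of two of its members, including squares.

Divide $\mathbb R$ into $m=\lfloor\beta T\rfloor$ intervals of equal mass for the density $\varphi/w$. Keep only those inside a fixed compact interval, chosen so that at least $(1-\delta)m$ are kept. A kept block $I_j=(t_j,t_j+l_j]$ has
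$$l_j\sim\frac{w(t_j)}{m\varphi(t_j)},\qquad b_j:=n\gamma(I_j)\sim\frac{nw(t_j)}m\to\infty,$$
uniformly in $j$. Put $g_j(t)=g((t-t_j)/l_j)$ and
$$V_{j,g}(\theta)=b_j^{-1/2}\Big(\sum_ig_j(\langle\theta,x_i\rangle)-n\int g_j\,d\gamma\Big).$$
Then
$$\sum_j\max_{g\in G^+}\frac{|V_{j,g}(\theta)|}{\|g'\|_{p'}}\le(1+o(1))\,\frac{m\sqrt{nm}}S\,d_*(\mu^\theta,\gamma).\tag{8}$$
For $d_K$ this is integration by parts. For $d_{BL}$, test against $\sum_j\pm l_jg_j/\|g'\|_\infty$, with the best sign and the best $g$ in each block. This function has bounded-Lipschitz norm at most $1+o(1)$, and $l_j\sqrt{b_j}/n\sim S/(m\sqrt{nm})$.

### One block

The law of $\langle\theta,x_1\rangle$ is unknown. The next lemma shows that no choice of it improves on the Brownian estimate.

**Lemma 5.** *Fix $A'$. Define $V_{j,g}$ with the projected points replaced by a Poisson process of arbitrary finite intensity $\nu$. For large $d$, uniformly in $j$ and $\nu$,*
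$$\mathbb E\Big[e^{-\lambda\max_G|V_{j,g}|}\,\mathbf 1\big\{\max_{G^+}|V_{j,g}|\le A'\big\}\Big]\le e^{-(3-\delta)/\beta}.$$

*Proof.* Suppose this fails along a sequence. Then the event in the indicator has probability bounded away from zero.

For $g\in G$, the sum of $g_j^2$ over the process has variance at most $C$ times its mean. On the event, this sum equals $b_j(\int g^2+o(1))$. Chebyshev's inequality forces its mean to have the same form. For $g,h\in G$, the sum of $g_jh_j$ then has variance $O(b_j)$, and the same reasoning gives
$$b_j^{-1}\int g_jh_j\,d\nu\to\int gh .$$

Thus the centered vector $(V_{j,g}-\mathbb EV_{j,g})_{g\in G}$ has convergent covariances and jumps of size $O(b_j^{-1/2})$. It converges in law to $(\int g\,dW)_{g\in G}$. The functions $x\mapsto e^{-\lambda\|x+z\|_\infty}$ are bounded and Lipschitz uniformly in $z$, so their expectations converge uniformly in $z$. By Anderson's theorem the limit is largest at $z=0$. Taking $z=(\mathbb EV_{j,g})_g$ contradicts (7). ∎

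### Counting directions

A net fine enough to control $V$ by its Lipschitz constant would have too many points. We treat the fluctuation and the mean separately, using the following bound for the mean.

**Theorem (Warren [20]; in this form, [1]).** *A family of $s\ge d$ real polynomials in $d$ variables, of degree at most $D$, takes at most $(8eDs/d)^d$ sign patterns in $\{-,0,+\}^s$.*

**Lemma 6.** *Fix $A$ and $\epsilon\in(0,1)$. There is a deterministic set $\mathcal N$ of at most $e^{(1+\epsilon)T}$ points such that the following holds w.h.p. Whenever $|\theta|\le1$ and $\sum_j\max_{G^+}|V_{j,g}(\theta)|\le Am$, some $\theta_0\in\mathcal N$ satisfies*
$$\max_{g\in G^+}|V_{j,g}(\theta)-V_{j,g}(\theta_0)|\le\epsilon$$
*for all but $\epsilon m$ blocks $j$.*

*Proof.* Put $\rho=d^{-1-\epsilon/2}$ and $Z=V-\mathbb EV$. Let $\|\cdot\|_1$ denote the $\ell^1$ norm over pairs $(j,g)$.

*The fluctuation.* A signed sum of the coordinates of $Z(\theta)$ is the centered version of $\sqrt{m/n}\sum_ih(\langle\theta,x_i\rangle)$, where $|h|\le C$ and $\operatorname{Lip}(h)\le Cm$. There are at most $e^{Cm}$ choices of signs. If $|\theta-\theta'|\le3\rho$, then
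$$\mathbb E\big(h(\langle\theta,x_1\rangle)-h(\langle\theta',x_1\rangle)\big)^2\le C(m\rho B)^2\le d^{-\epsilon/2}.$$
The inequalities of Bernstein and Hoeffding give, respectively,
$$\mathbb P\big(\|Z(\theta)-Z(\theta')\|_1>\epsilon^2m/8\big)\le\exp\Big(Cm-\tfrac1C\min(md^{\epsilon/2},\sqrt{nm})\Big),$$
$$\mathbb P\big(\|Z(\theta)\|_1>m\log n\big)\le\exp\big(Cm-\tfrac1Cm\log^2n\big).$$

The negative terms dominate $m+d\log n$. For $\sqrt{nm}$, this follows from $n/m\to\infty$ when $n\le d^3$, and from $\sqrt{nm}\ge dn^{1/3}$ otherwise. So we can take a union bound over the points and close pairs of an $n^{-3}$-net of the unit ball.

The $\ell^1$ Lipschitz constant of $Z$ is at most $Cm\sum_i(|x_i|+\mathbb E|x_i|)$, which has expectation $o(n^3)$. Hence w.h.p., throughout the unit ball,
$$\|Z(\theta)\|_1\le2m\log n,\qquad\|Z(\theta)-Z(\theta')\|_1\le\epsilon^2m/4\quad\text{if }|\theta-\theta'|\le2\rho.\tag{9}$$

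*The mean.* Cover the unit ball by at most $(3/\rho)^d=e^{(1+\epsilon/2+o(1))T}$ balls of radius $\rho$. On each, expand $\mathbb Eg_j(\langle\theta,x_1\rangle)$ about the center to degree $D-1$, where $D=\lceil\log n\rceil$. Since $\mathbb E|\langle u,x_1\rangle|^D\le2D!(B|u|)^D$, the remainder is at most
$$C(Cm\rho BD^2)^D\le n^{-2}.$$
So on each ball, $\mathbb EV_{j,g}$ is within $1/n$ of a polynomial $P_{j,g}$ of degree less than $D$.

Partition each ball according to the signs of the polynomials $P_{j,g}-i\epsilon/4$, for integers $|i|\le\log^2n$. By Warren's theorem there are at most $(CDm\log^2n/d)^d=e^{o(T)}$ classes in each ball. Form $\mathcal N$ by taking one point of the unit ball from each class which meets it.

Let $\theta$ be as in the statement, and let $\theta_0$ represent its class. By (9), $\|\mathbb EV(\theta)\|_1\le3m\log n$. So $P_{j,g}(\theta)$ lies within the range of the thresholds for all but $o(m)$ pairs $(j,g)$. For those pairs, $|P_{j,g}(\theta)-P_{j,g}(\theta_0)|\le\epsilon/4$. Again by (9), at most $\epsilon m/2$ pairs have $|Z_{j,g}(\theta)-Z_{j,g}(\theta_0)|>\epsilon/2$. The lemma follows. ∎

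*Proof of Theorem 1(a).* Suppose that $d_*(\mu^\theta,\gamma)\le c/\sqrt{nT}$. By (8) and the choice of $\lambda$,
$$\lambda\sum_j\max_G|V_{j,g}(\theta)|\le(2c/c_*+o(1))T .$$
Also by (8), the hypothesis of Lemma 6 holds with a constant $A$ independent of $\epsilon$. At most $\epsilon m$ blocks have $\max_{G^+}|V_{j,g}(\theta)|>A/\epsilon$.

On the event of Lemma 6 there are therefore $\theta_0\in\mathcal N$ and a set $\mathcal J$, omitting at most $2\epsilon m$ kept blocks, such that
$$\max_{j\in\mathcal J}\max_{G^+}|V_{j,g}(\theta_0)|\le A/\epsilon+\epsilon,$$
$$\lambda\sum_{j\in\mathcal J}\max_G|V_{j,g}(\theta_0)|\le(2c/c_*+\lambda\beta\epsilon+o(1))T .$$

Fix $\theta_0$ and $\mathcal J$. The projected sample is a Poisson process conditioned on having $n$ points, an event of probability at least $1/(3\sqrt n)$. Without the conditioning, the blocks are independent. By Markov's inequality and Lemma 5, the two displayed inequalities hold together with probability at most
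$$\exp\Big(T\big[2c/c_*+\lambda\beta\epsilon-(3-\delta)(1-\delta-2\epsilon)+o(1)\big]\Big).$$
There are at most $e^{(1+\epsilon)T}$ choices of $\theta_0$ and $e^{Cm\epsilon\log(1/\epsilon)}$ choices of $\mathcal J$. By (6), the union bound tends to zero when $\epsilon$ is small. ∎

## 7. Perfect stratification

*Proof of Theorem 2.* Suppose that $d\le n\le(1-\epsilon)T$. A sample from $\gamma$ has one point in each interval with probability $n!/n^n\ge e^{-n}$. On this event, every interval $I$ satisfies $|N(I)-n\gamma(I)|\le2$. Conditionally on it, the expected number of points with $y^2>2\log(4n)$ is at most $1/4$. The stratified $4$-regular pictures thus have probability at least $\frac34e^{-n}$, and Theorem 3 applies.

Now suppose that $n\ge(1+\epsilon)T$, and fix a small $\delta>0$. W.h.p. $\|X\|_{\rm op}\le3\sqrt n$. Let $\theta$ give a stratified projection, and let $\theta_0$ be the nearest point of a $(\delta^2/n)$-net of the sphere. Then
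$$\sum_i|\Phi(\langle\theta,x_i\rangle)-\Phi(\langle\theta_0,x_i\rangle)|\le2\delta^2 .$$
So at least $n'=\lceil(1-2\delta)n\rceil$ of the values $\Phi(\langle\theta_0,x_i\rangle)$ lie within $\delta/n$ of distinct intervals $[\frac{j-1}n,\frac jn]$. For fixed $\theta_0$, this has probability at most
$$\binom n{n'}^2n'!\Big(\frac{1+2\delta}n\Big)^{n'}\le e^{-n(1-C\delta\log(1/\delta)-o(1))},$$
with $C$ absolute. The net can be chosen with at most $(3n/\delta^2)^d\le e^{(1+o(1))n/(1+\epsilon)}$ points. Take $\delta$ small. ∎

## 8. Projections of growing dimension

Suppose that $m^{1/k}$ is an integer. Divide each axis of $\mathbb R^k$ into $m^{1/k}$ intervals of equal Gaussian measure, giving $m$ cells. Let $N_j(\theta)$ count the points of $X\theta$ in cell $j$, and put
$$\ell=n/m,\qquad z_j(\theta)=\frac{N_j(\theta)-\ell}{\sqrt\ell},\qquad\chi^2(\theta)=\sum_jz_j(\theta)^2 .$$
For a typical projection of noise, Pearson's statistic $\chi^2$ is close to $m$. Write $\Psi(t)=\frac12(t-1-\log t)$.

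**Theorem 4.** *Assume (1), $n/(k^2d\log d)\to\infty$, and $m/(d\log d)\to\beta\in(0,\infty)$. Let $\tau\in(0,1)$ solve $\beta\Psi(\tau)=1$. For independent standard Gaussian data,*
$$\frac1m\min_{\theta\in\mathfrak W_{d,k}}\chi^2(\theta)\longrightarrow\tau\qquad\text{in probability.}$$

*Proof of the upper bound.* Let $K=(\log n)^{k+4}$. We show that for each fixed $t\in(0,1)$, a sample from $\gamma_k$ satisfies
$$\mathbb P(\chi^2\le tm,\text{ and the picture is $K$-regular})\ge e^{-(\Psi(t)+o(1))m}.\tag{10}$$
For $t>\tau$ we have $\beta\Psi(t)<1$, so Theorem 3 then applies.

Fix a large $h$ and arrange the cells in groups of size $h$ or $h+1$. By Lemma 3, with probability at least $(2C_1)^{-m/h}/n$, every group total differs from its mean by at most the square root of that mean. Condition on such totals.

In a group of $h'$ cells, $\sum z_j^2$ is at most one plus the sum of squares about the group average. The latter converges in law to $\chi^2_{h'-1}$, uniformly in the totals. By Cramér's theorem,
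$$\mathbb P(\chi^2_{h'-1}<th'-1)=e^{-h'(\Psi(t)+o_h(1))},$$
where $o_h(1)\to0$ as $h\to\infty$. The groups are conditionally independent. Hence the event
$$\mathcal E=\Big\{\chi^2\le tm,\ \max_jz_j^2\le h+1\Big\}$$
has probability at least $e^{-m(\Psi(t)+o_h(1)+o(1))}$.

Now condition on any multiset of cell counts belonging to $\mathcal E$. The counts are assigned to the cells by a uniform permutation. For a Borel set $E$, let $w_j\in[0,1]$ be the proportion of the Gaussian mass of cell $j$ lying in $E$. Then
$$N(E)-n\gamma_k(E)=\sqrt\ell\sum_jz_jw_j+\Big(N(E)-\sum_jN_jw_j\Big).$$
Both terms have mean zero. The $z_j$ are bounded and negatively associated [11], so Hoeffding's inequality applies to the first term, with variance parameter $C\ell\sum w_j^2\le Cn\gamma_k(E)$. Given the permutation, Bernstein's inequality applies to the second.

These bounds verify the hypothesis of Lemma 4 with $\nu=n\gamma_k$. Thus the picture is w.h.p. regular given $\mathcal E$. Since $h$ is arbitrary, (10) follows.

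*Proof of the lower bound.* Measure distance in $\mathfrak W_{d,k}$ by the largest Euclidean distance between corresponding columns. For $\rho\le1$ there is a $\rho$-net of size at most $(3/\rho)^{kd}$. Take $\rho=m^{-1/k}(\log n)^{-4}$. By (1), this net has at most $e^{(1+o(1))T}$ points.

We claim that for each fixed $\epsilon>0$, w.h.p.
$$\|z(\theta)-z(\theta')\|_1\le2\epsilon m\qquad\text{whenever }\operatorname{dist}(\theta,\theta')\le\rho.\tag{11}$$
For a fixed pair at distance at most $2\rho$, a given coordinate of a data point crosses a given threshold with probability at most $C\rho$. So the point changes cell with probability at most $Ck/\log^4n$. Bernstein's inequality, applied to each signed sum of coordinates, gives
$$\mathbb P\big(\|z(\theta)-z(\theta')\|_1>\epsilon m\big)\le2^m\exp\Big(-\tfrac1C\min\big(m\log^4n/k,\sqrt{nm}\big)\Big).$$
Both terms in the minimum dominate $m+kd\log n$. For the second, use $n/(k^2m)\to\infty$ when $n\le d^3$, and $\sqrt{nm}\ge dn^{1/3}$ otherwise. We can therefore take a union bound over all such pairs in an $n^{-6}$-net of size at most $n^{7kd}$.

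It remains to pass from this fine net to all $\theta$. For a fixed net point, a projected data point lies within $n^{-5}$ of a cell wall with probability at most $n^{-3}$. The probability that $4kd$ of them do so is at most $n^{-8kd}$. Also, w.h.p. $\max_i|x_i|\le n$. So w.h.p., moving any $\theta$ to the fine net changes the cells of at most $4kd=o(m)$ points. This proves (11).

Fix $t<t'<\tau$ and a large $A$. The function $\min(x^2,A^2)$ is Lipschitz. By (11) with $\epsilon$ small, if $\chi^2(\theta)\le tm$, then some point of the $\rho$-net has
$$\sum_j\min(z_j^2,A^2)\le t'm .$$
Replace the counts by independent Poisson variables, at the cost of a factor $3\sqrt n$, and put $\lambda=(1/t'-1)/2$. Since $\ell\to\infty$, Markov's inequality bounds the probability for one net point by
$$3\sqrt n\,\Big(e^{\lambda t'}\,\mathbb Ee^{-\lambda\min(Z^2,A^2)}+o(1)\Big)^m,$$
where $Z$ is standard normal. As $A\to\infty$, the base tends to $e^{\lambda t'}(1+2\lambda)^{-1/2}=e^{-\Psi(t')}$. Since $\beta\Psi(t')>1$, the union bound over the $\rho$-net tends to zero for large fixed $A$. ∎

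**Sharpness of Theorem 3.** Under (1), the choice $m=\lceil T^{1/k}\rceil^k$ has $m/T\to1$. Take $t$ slightly below $\tau$ in (10). This gives a symmetric set of regular pictures, of probability at least $d^{-(1+\epsilon)d}$, which w.h.p. contains no projection of the noise. So the exponent in Theorem 3 is sharp whenever (1) holds and $n\gg k^2d\log d$. In this range, the smallest lower-tail $p$-value of Pearson's statistic over all projections is $d^{-(1+o(1))d}$, whatever the value of $k$.

Two questions remain. The existence proofs give no efficient way of finding the most normal direction. I also do not know which non-Gaussian laws attain the bound in Theorem 1(a).
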